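\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\Kn}{\mathcal K_n}
\newcommand{\Hn}{\mathcal H_n}
\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Power-Sum Lyapunov Functions for Networks of Nonlinear Compartmental Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study washout in networks whose sites are nonlinear, nonautonomous compartmental systems with $n$ compartments. Each compartment has its own diffusive, or more generally balanced, transport between the sites.
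If the site matrices stay in a compact set of nonsingular compartmental matrices, then $q_1^p+\dots+q_n^p$ is a Lyapunov function for every $p>1$ close enough to $1$. This gives an exponential decay rate independent of the transport and of the number of sites, even when no linear Lyapunov function exists.
Conversely, for any bounded set of Metzler matrices with a strongly connected joint graph, the worst decay rate over all networks equals the best rate certified by a weighted power sum. It is approached by linear time-invariant networks with symmetric diffusion.
Finally, if $n\geq3$ and the upper and lower bounds on the flow coefficients differ by a factor of at least $10$, the worst-case washout time lies between two towers of exponentials of height $n-2$.
\end{abstract}

\section{Introduction}
Compartmental systems describe material that moves between finitely many compartments and may leave to the environment \cite{jacquez}. Often the material also moves in space. Chemical species diffuse, the stages of a population disperse between patches, and the transport is rarely the same for all of them. This paper asks when such a system washes out at an exponential rate, and how far transport can reduce that rate.

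Washout at a single site is a classical subject \cite{eisenfeld}. Finitely many nonsingular compartmental matrices are stable under arbitrary switching \cite{valcher}, and related conclusions follow from consensus theory \cite{moreau}. Wiersdalen et al.\ \cite{source} obtain explicit rates for nonlinear nonautonomous systems from linear Lyapunov functions. They show that a bounded set of compartmental matrices has such a function exactly when one ordering of the compartments makes all its members uniformly \emph{downstream connected}. This condition is not necessary for stability, and it fails if the route to the environment can be reversed.

For coupled sites, a common linear Lyapunov function is known to rule out growth caused by dispersal \cite{guiver,deleenheer}. Contraction in a weighted $p$-norm survives unequal diffusivities \cite{aminzare}, and entropy methods cover a single constant reaction matrix \cite{fellner}. These are sufficient conditions. To our knowledge, it was not known whether transport can make the washout of uniformly stable compartmental sites arbitrarily slow, nor which Lyapunov functions decide the question.

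We answer both questions. Section~\ref{sec:networks} introduces the networks and the functions $\sum_iv_iq_i^p$, which are linear for $p=1$. Section~\ref{sec:matrix} shows that, for compact sets of nonsingular compartmental matrices, raising $p$ slightly above $1$ removes the need for both an ordering and weights. Section~\ref{sec:converse} proves that weighted power sums give the exact worst-case rate for every bounded, jointly irreducible set of Metzler matrices. Section~\ref{sec:tower} uses this converse to show that the reciprocal of the rate can be of tower size. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusion}. The proofs are collected in the Appendix.

\textit{Notation:}
Inequalities between vectors or matrices, strict or not, hold in every entry. We write $\bm1$ for the vector of ones, $e_i$ for the unit vectors, $z^+\coloneqq\max\{z,0\}$, and $|\cdot|_1$, $|\cdot|_\infty$ for the usual norms. A square matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. A Metzler matrix is \emph{compartmental} if its column sums are nonpositive, and \emph{balanced} if all its row and column sums vanish. The compartmental $n\times n$ matrices form the set $\Cn$. The largest real part of an eigenvalue of $B$ is $\alpha(B)$. Iterated exponentials are defined by $\exp_0(z)\coloneqq z$ and $\exp_{m+1}(z)\coloneqq e^{\exp_m(z)}$.

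\section{Networks of Compartmental Systems}\label{sec:networks}
Consider $N\geq1$ sites with $n\geq2$ compartments each. Let $x_i^k$ be the mass in compartment $i$ of site $k$, let $x^k\coloneqq(x^k_1,\dots,x^k_n)$, and let $x\in\mathbb R^{nN}$ be the full state. The dynamics are
\begin{equation}\label{eq:N}\tag{N}
\dot x_i^k=\big(f^k(t,x)x^k\big)_i+\sum_{l=1}^NL^i_{kl}(t,x)\,x_i^l .
\end{equation}
The matrix $f^k$ describes the flows within site $k$, and $L^i$ transports the contents of compartment $i$ between sites. The following is assumed throughout.

\begin{assumption}\label{A1}
$\F$ is a nonempty bounded set of Metzler $n\times n$ matrices. For all $t$, $x$, $k$ and $i$, we have $f^k(t,x)\in\F$, and $L^i(t,x)$ is balanced.
\end{assumption}

We call \eqref{eq:N} an \emph{$\F$-network}. Symmetric matrices $L^i$ model diffusion, and general balanced ones also allow circulation. No bound or connectivity condition is imposed on them. A \emph{solution} is a nonnegative, locally absolutely continuous function on $[0,+\infty)$ that satisfies \eqref{eq:N} almost everywhere. Our estimates hold for every solution, so no regularity of the coefficients is needed. For $N=1$ and $\F\subset\Cn$, \eqref{eq:N} is the equation studied in \cite{source}.

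\begin{definition}
The null solution to \eqref{eq:N} is \emph{attractive} if every solution tends to zero. It is \emph{exponentially stable} (ES) with rate $\lambda>0$ and overshoot $\gamma$ if every solution satisfies
\begin{equation}\label{eq:ES}
|x(t)|_1\leq\gamma e^{-\lambda t}|x(0)|_1,\quad t\geq0 .
\end{equation}
A network is \emph{static} if all $f^k$ and $L^i$ are constant and every $L^i$ is symmetric. It then reads $\dot x=Bx$ with $B$ Metzler, and we set
\[
\Lambda(\F)\coloneqq\inf\{-\alpha(B):\ \text{static $\F$-networks of any size}\}.
\]
\end{definition}

\begin{definition}
A \emph{certificate} for $\F$ is a triple $(p,v,\lambda)$ with $1\leq p<\infty$, $v\in(0,+\infty)^n$ and $\lambda\in\mathbb R$ such that
\begin{equation}\label{eq:cert}
\sum_{i=1}^nv_iq_i^{p-1}(Fq)_i\leq-\lambda\sum_{i=1}^nv_iq_i^p
\end{equation}
for all $F\in\F$ and $q\in(0,+\infty)^n$. The supremum of $\lambda$ over all certificates is denoted by $\lambda_*(\F)$.
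\end{definition}

For $p=1$, inequality \eqref{eq:cert} is the condition $v\T F\leq-\lambda v\T$ of \cite{source}. We write $\|q\|_{p,v}^p\coloneqq\sum_iv_i|q_i|^p$ and $\|x\|_{p,v}^p\coloneqq\sum_k\|x^k\|_{p,v}^p$. A certificate applies to all networks at once, by a standard convexity argument (compare \cite{aminzare}).

\begin{proposition}\label{prop:lyap}
If $(p,v,\lambda)$ is a certificate for $\F$, then every solution of every $\F$-network satisfies
\begin{equation}\label{eq:decay}
\|x(t)\|_{p,v}\leq e^{-\lambda t}\|x(0)\|_{p,v},\quad t\geq0 .
\end{equation}
In particular, $\Lambda(\F)\geq\lambda_*(\F)$.
\end{proposition}

If $v=\bm1$, H\"older's inequality turns \eqref{eq:decay} into \eqref{eq:ES} with $\gamma=(nN)^{1-1/p}$. It also bounds the mass per site uniformly in $N$:
\begin{equation}\label{eq:mean}
N^{-1}|x(t)|_1\leq n\,e^{-\lambda t}|x(0)|_\infty .
\end{equation}

\begin{remark}\label{rem:pde}
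Estimate \eqref{eq:decay} also holds in continuous space, with an integral in place of the sum over sites. Let $u\geq0$ be a classical solution, on the closure of a bounded smooth domain, of
\[
\partial_tu_i=\nabla\cdot(D_i\nabla u_i)-w_i\cdot\nabla u_i+(fu)_i
\]
with zero diffusive flux at the boundary. Here $f$ takes values in $\F$, the $D_i$ are $C^1$ and positive semidefinite, and the $w_i$ are $C^1$, divergence free and tangent to the boundary. Multiply by $v_i(u_i+\eta)^{p-1}$ and integrate over space and a time interval. The diffusion term is nonpositive and the advection term vanishes. Now let $\eta\downarrow0$ and apply \eqref{eq:cert}.
\end{remark}

\section{Main Results}

\subsection{Nonsingular Compartmental Matrices}\label{sec:matrix}
For $F\in\Cn$ and a set $S$ of compartments, $-\sum_{i,j\in S}F_{ij}$ is the sum of the coefficients of all flows that leave $S$, including those to the environment.

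\begin{definition}
For $0<a\leq b$, let $\Kn(a,b)$ be the set of all $F\in\Cn$ such that $-F_{jj}\leq b$ for every $j$ and
\begin{equation}\label{eq:cut}
\sum_{i,j\in S}F_{ij}\leq-a\quad\text{for all nonempty }S\subset\{1,\dots,n\}.
\end{equation}
\end{definition}

This definition does not depend on how the compartments are labeled. By comparison, the condition in \cite{source} asks for one labeling in which
\begin{equation}\label{eq:down}
\sum_{i\leq j}F_{ij}\leq-a,\quad j=1,\dots,n,\quad F\in\F .
\end{equation}
Taking $j\coloneqq\max S$ shows that \eqref{eq:down} implies \eqref{eq:cut}.

\begin{theorem}\label{thm:matrix}
i) If $0<a\leq b$ and
\begin{equation}\label{eq:eps}
0<\eps\leq1/\exp_{n-2}(4n^2b^2/a^2),
\end{equation}
then $\big(1+\eps,\bm1,a\eps/(4n)\big)$ is a certificate for $\Kn(a,b)$.

ii) For compact $\F\subset\Cn$, the following are equivalent:
\begin{enumerate}
\item every $F\in\F$ is nonsingular;
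\item $\F\subset\Kn(a,b)$ for some $0<a\leq b$;
\item for every $p>1$ close enough to $1$, there is a certificate $(p,\bm1,\lambda)$ for $\F$ with $\lambda>0$;
\item there is one $\lambda>0$ such that the null solution of every $\F$-network is ES with rate $\lambda$, with an overshoot depending on $N$, and \eqref{eq:mean} holds;
\item the null solution of every $\F$-network is attractive.
\end{enumerate}
\end{theorem}

The idea is that $\sum_iq_i^{1+\eps}$ is approximately the total mass plus $\eps\sum_iq_i\log q_i$. If the compartments that drain to the environment hold enough mass, the first term decreases. If they hold very little, then by \eqref{eq:cut} some flow runs from a fuller compartment into a much emptier one, and the second term decreases.

The dependence of the overshoot on $N$ can be removed precisely in the situation treated in \cite{source}.

\begin{proposition}\label{prop:linear}
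For compact $\F\subset\Cn$, the following are equivalent:
\begin{enumerate}
\item there is a certificate $(1,v,\lambda)$ for $\F$ with $\lambda>0$;
\item one pair $\gamma,\lambda>0$ satisfies \eqref{eq:ES} for all $\F$-networks;
\item one pair $\gamma,\lambda>0$ satisfies \eqref{eq:ES} for all static $\F$-networks.
\end{enumerate}
\end{proposition}

\subsection{A Converse Theorem}\label{sec:converse}
The \emph{joint graph} of a set of $n\times n$ matrices has the nodes $1,\dots,n$, and an arc from $j$ to $i\neq j$ whenever some member of the set has a positive $(i,j)$ entry. The set is \emph{jointly irreducible} if this graph is strongly connected. Its individual members may be reducible. The next theorem does not require the matrices to be compartmental.

\begin{theorem}\label{thm:converse}
If $\F$ is a bounded, jointly irreducible set of Metzler matrices, then
\[
\Lambda(\F)=\lambda_*(\F).
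\]
More precisely, if $\lambda<\lambda_*(\F)$, then every solution of every $\F$-network is $O(e^{-\lambda t})$. If $\lambda>\lambda_*(\F)$, then some static $\F$-network, in which each compartment diffuses along its own path of sites, has $\alpha(B)>-\lambda$.
\end{theorem}

Thus, for such $\F$, all networks share a positive decay rate if and only if a weighted power sum certifies one. Nonlinearity, time dependence and circulation do not lower the worst-case rate. The theorem also says when diffusion can cause growth: a static network with $\alpha(B)>0$ exists if and only if $\lambda_*(\F)<0$.

\begin{remark}
Reducible sets are handled one component at a time. For each strongly connected component $C$ of the joint graph, let $\F_C$ be the set of corresponding principal submatrices. The matrix $B$ of a static $\F$-network is block triangular, its diagonal blocks are static $\F_C$-networks, and every static $\F_C$-network occurs as such a block. Hence $\Lambda(\F)=\min_C\lambda_*(\F_C)$, where a component $\{i\}$ contributes $-\sup_{F\in\F}F_{ii}$.
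\end{remark}

\subsection{The Worst-Case Decay Rate}\label{sec:tower}
Theorem~\ref{thm:converse} lets us show that the tower in \eqref{eq:eps} is a property of the dynamics. For $n\geq3$, let $H\in\Cn$ describe the chain
\[
1\to2\to\dots\to n\to\text{environment},
\]
with coefficient $a$ on every arrow, together with one return flow $2\to1$ with coefficient $b-a$. Let $\Hn(a,b)$ consist of the matrices obtained from $H$ by relabeling the compartments. Since $H$ satisfies \eqref{eq:down}, we have $\Hn(a,b)\subset\Kn(a,b)$.

\begin{theorem}\label{thm:tower}
Let $n\geq3$ and $R\coloneqq b/a\geq10$. For both $\F=\Kn(a,b)$ and $\F=\Hn(a,b)$,
\begin{equation}\label{eq:tower}
\frac{a}{4n\exp_{n-2}(4n^2R^2)}\leq\Lambda(\F)<\frac{a}{\exp_{n-2}(R/4)} .
\end{equation}
Moreover, every certificate $(p,v,\lambda)$ for $\F$ with $\lambda>0$ satisfies
\begin{equation}\label{eq:prange}
1<p<1+1/\exp_{n-2}(R/4).
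\end{equation}
\end{theorem}

For fixed $n$ and $R\to\infty$, the worst-case washout time $1/\Lambda$ is therefore a tower of height exactly $n-2$. By \eqref{eq:prange}, neither a linear nor a diagonal quadratic function can prove these networks stable.

\section{Examples}\label{sec:examples}
First let $\F$ consist of
\[
F_1\coloneqq\begin{bmatrix}-1&0\\1&-1\end{bmatrix},\qquad
F_2\coloneqq\begin{bmatrix}-1&1\\0&-1\end{bmatrix}.
\]
A certificate with $p=1$ and $\lambda>0$ would need both $v_1>v_2$ and $v_2>v_1$. However, $q\T F_jq=-q_1^2+q_1q_2-q_2^2$, so $(2,\bm1,1/2)$ is a certificate. For any certificate, adding the two inequalities \eqref{eq:cert} at $q=\bm1$ gives $\lambda\leq1/2$. Hence $\Lambda(\F)=1/2$ by Theorem~\ref{thm:converse}, although $\alpha(F_1)=\alpha(F_2)=-1$. Since \eqref{eq:cert} is linear in $F$, the rate $1/2$ also holds for nonlinear sites $f^k=\theta^kF_1+(1-\theta^k)F_2$ with arbitrary $\theta^k(t,x)\in[0,1]$.

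Next take $\F\coloneqq\mathcal H_5(1,10)$. The matrix $H$ is block triangular. Its leading $2\times2$ block has trace $-11$ and determinant $1$, and its other eigenvalues equal $-1$. Every isolated site of a static network therefore decays at a rate of at least $1/11$. On the other hand, $\exp_3(5/2)>10^{84000}$. By Theorem~\ref{thm:tower}, constant symmetric diffusion can join finitely many of these sites into a system whose decay rate is below $10^{-84000}$. By Theorem~\ref{thm:matrix}, the rates of all such systems still have a positive lower bound.

\section{Conclusion}\label{sec:conclusion}
For compact sets of compartmental matrices, nonsingularity alone gives exponential washout at a rate that no balanced transport can destroy, and an unweighted power sum proves it. For bounded, jointly irreducible sets of Metzler matrices, weighted power sums determine the worst-case rate exactly. The reciprocal of this rate can be a tower of height $n-2$.

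The converse results concern finite networks of unrestricted size, with conductances chosen separately for each compartment. We have not estimated the number of sites they need. For partial differential equations we have proved only the decay estimate of Remark~\ref{rem:pde}.

\appendix
\subsection{Notation}
\begin{center}
\begin{tabular}{ll}
Symbol & Meaning\\ \hline
$n$, $N$ & Numbers of compartments per site and of sites\\
$\Kn(a,b)$ & Matrices in $\Cn$ with \eqref{eq:cut} and $-F_{jj}\leq b$\\
$\Hn(a,b)$ & Relabelings of the chain $H$\\
$B$ & Matrix of a static network\\
$\Lambda(\F)$ & Worst rate of a static $\F$-network\\
$\lambda_*(\F)$ & Best rate of a certificate for $\F$
\end{tabular}
\end{center}

\subsection{Supporting Lemmas}
We use two classical theorems. Ville's theorem of the alternative states that, for a real matrix $W$, either $W\mu\geq0$ for some nonzero $\mu\geq0$, or $\eta\T W<0$ for some $\eta\geq0$. The Schauder--Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point.

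Obtaining a power function as a fixed point of a normalized dilation is an idea of Lindenstrauss and Tzafriri \cite{LT}. A related link between majorization and the family of $p$-norms appears in \cite{AN}.

\begin{lemma}\label{lem:alt}
Let $\A$ be a jointly irreducible set of nonnegative $n\times n$ matrices. At least one of the following holds.

(a) There are $A^1,\dots,A^N\in\A$ and vectors $q^1,\dots,q^N\geq0$, not all zero, such that for all $i$ and all $s\geq0$,
\begin{equation}\label{eq:major}
\sum_k\big((A^kq^k)_i-s\big)^+\geq\sum_k(q_i^k-s)^+ .
\end{equation}

(b) For every $\rho>1$ there are $p\in[1,\infty)$ and $v>0$ such that $\|Aq\|_{p,v}\leq\rho\|q\|_{p,v}$ for all $A\in\A$ and $q\geq0$.
\end{lemma}

\begin{proof}
Suppose that (a) fails. Fix $\rho>1$ and a rational $r>1$ with $r^2\leq\rho$. For $J\in\mathbb N\cup\{\infty\}$, define the grid
\[
G_J\coloneqq\{0\}\cup\{r^l:\ l\in\mathbb Z,\ |l|\leq J\}.
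\]
A \emph{move} on $G_J$ is a pair $(q,y)\in G_J^n\times G_J^n$ such that $q\neq0$ and $y\leq Aq$ for some $A\in\A$. A \emph{potential} on $G_J$ is a tuple of functions $\varphi_1,\dots,\varphi_n$ on $G_J$ such that $\varphi_i(0)=0$, the ratio $\varphi_i(z)/z$ is positive and nondecreasing for $z>0$, and
\begin{equation}\label{eq:potential}
\sum_i\varphi_i(y_i)\leq\sum_i\varphi_i(q_i)\quad\text{for every move }(q,y).
\end{equation}

\emph{Step 1: potentials exist for finite $J$.}
Let $W$ have one row for each $(i,s)\in\{1,\dots,n\}\times G_J$ and one column for each move $(q,y)$, with entries $(y_i-s)^+-(q_i-s)^+$. This is a finite rational matrix.

Suppose that $W\mu\geq0$ for some nonzero $\mu\geq0$. The solutions with $\bm1\T\mu=1$ form a rational polytope, so after scaling a vertex we may take $\mu$ integral. List the moves $(q^k,y^k)$ with multiplicities $\mu$. Then
\[
\sum_k(y_i^k-s)^+\geq\sum_k(q_i^k-s)^+,\quad s\in G_J .
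\]
Both sides are affine in $s$ between consecutive grid points and vanish for $s\geq r^J$, so the inequality holds for all $s\geq0$. Since $y^k\leq A^kq^k$ for some $A^k\in\A$, this gives (a), a contradiction.

By Ville's theorem, $\eta\T W<0$ for some $\eta\geq0$. As this inequality is strict, we may take $\eta>0$. The convex functions $\varphi_i(z)\coloneqq\sum_{s\in G_J}\eta_{i,s}(z-s)^+$ then form a potential.

\emph{Step 2: the components of a potential are comparable.}
Choose an integer $\kappa\geq1$ such that, for each arc from $j$ to $i$ in the joint graph, some $A\in\A$ has $A_{ij}\geq r^{-\kappa}$. For such an arc, $(r^le_j,r^{l-\kappa}e_i)$ is a move whenever its entries lie in the grid. Hence $\varphi_i(r^{l-\kappa})\leq\varphi_j(r^l)$. Put $K\coloneqq(n-1)\kappa$. Following a path of at most $n-1$ arcs and using monotonicity, we obtain
\begin{equation}\label{eq:compare}
\varphi_i(r^{l-K})\leq\varphi_j(r^l)
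\end{equation}
for every potential, all $i,j$, and $K-J\leq l\leq J$.

Write $g(l)\coloneqq\varphi_1(r^l)$ and $C\coloneqq n^{2nK+1}$. The last two steps treat complementary cases.

\emph{Step 3: some potential has a large jump.}
Suppose that a potential on some $G_J$, with $J\leq\infty$, has $g(l+1)>Cg(l)$ for some $l$ with $|l|\leq J-K-1$. By \eqref{eq:compare}, $\varphi_i(r^h)\leq g(l)$ for $h\leq l-K$, and $\varphi_i(r^h)\geq g(l+1)$ for $h\geq l+K+1$. Thus at most $2nK$ values of the potential lie strictly between $g(l)$ and $g(l+1)$. Among the $2nK+1$ disjoint intervals
\[
(\theta,n\theta],\qquad\theta=n^mg(l),\quad m=0,\dots,2nK,
\]
one therefore contains no value of the potential. Fix its left endpoint $\theta$.

Let $w_i$ be the largest grid point with $\varphi_i(w_i)\leq\theta$. Then $r^{l-K}\leq w_i\leq r^{l+K}$, so $rw_i\in G_J$, and
\[
\varphi_i(rw_i)>n\theta\geq\sum_j\varphi_j(w_j).
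\]
By \eqref{eq:potential}, $(w,rw_ie_i)$ is not a move for any $i$. Hence $Aw\leq rw$ for all $A\in\A$. With $v_i\coloneqq w_i^{-p}$ we obtain, for $q\geq0$,
\[
\|Aq\|_{p,v}\leq n^{1/p}\,r\max_i\frac{q_i}{w_i}\leq n^{1/p}\,r\,\|q\|_{p,v}.
\]
Choosing $p\geq1$ with $n^{1/p}\leq r$ gives the inequality in (b).

\emph{Step 4: no potential has a large jump.}
Now every potential satisfies $g(l)\leq g(l+1)\leq Cg(l)$ for $|l|\leq J-K-1$. Normalize potentials by $g(0)=1$. By \eqref{eq:compare},
\begin{equation}\label{eq:box}
C^{-|l|-K}\leq\varphi_i(r^l)\leq C^{|l|+K}\quad\text{if }J\geq|l|+2K+1 .
\end{equation}
A subsequence of the normalized potentials from Step 1 thus converges pointwise as $J\to\infty$. The limit is a potential on $G_\infty$, because each move on $G_\infty$ is a move on all large finite grids.

The set of normalized potentials on $G_\infty$ is therefore nonempty. It is convex, and by \eqref{eq:box} it is compact in the product topology. Multiplication by $r$ maps moves on $G_\infty$ to moves, so
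\[
(\varphi_i)_i\mapsto\big(\varphi_i(r\,\cdot)/\varphi_1(r)\big)_i
\]
is a continuous self-map of this set. At a fixed point, $\varphi_i(rz)=\zeta\varphi_i(z)$ with $\zeta=\varphi_1(r)\geq r$. Hence $\varphi_i(z)=v_iz^p$ on $G_\infty$, where $p\coloneqq\log_r\zeta\geq1$ and $v_i\coloneqq\varphi_i(1)>0$.

Given $A\in\A$ and a nonzero $q\geq0$, round $q$ up to $\hat q\in G_\infty^n$, and round $A\hat q$ down to $y\in G_\infty^n$. Then $(\hat q,y)$ is a move, and
\[
\|Aq\|_{p,v}\leq r\|y\|_{p,v}\leq r\|\hat q\|_{p,v}\leq r^2\|q\|_{p,v}.
\]
This gives the inequality in (b) in the second case as well.
\end{proof}

The next lemma turns alternative (a) into a network. Inequality \eqref{eq:major} says that the flows within the sites create a surplus at high concentrations. Diffusion can carry this surplus down to where it is needed.

\begin{lemma}\label{lem:network}
Let $\lambda\in\mathbb R$, $c>0$ and $0<\tau<1/c$. Suppose that $F^1,\dots,F^N$ satisfy $F^k+(\lambda+c)I\geq0$, and that \eqref{eq:major} holds with $A^k\coloneqq I+\tau(F^k+\lambda I)$ for some $q^k\geq0$, not all zero. Then there is a static network with site matrices $F^k$, in which each compartment diffuses along a path, such that
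\[
\alpha(B)\geq-\lambda-2c^2\tau .
\]
\end{lemma}

\begin{proof}
Put $\beta\coloneqq1-c\tau>0$, $M^k\coloneqq F^k+(\lambda+c)I$ and $y^k\coloneqq A^kq^k$. Then $y^k=\beta q^k+\tau M^kq^k\geq\beta q^k$, and so
\begin{equation}\label{eq:My}
M^ky^k\geq\beta M^kq^k=\frac\beta\tau(y^k-\beta q^k).
\end{equation}

Fix $i$. List the sites with $y_i^k>0$ as $k_1,\dots,k_m$, in nonincreasing order of $y_i^k$. At all other sites, $y_i^k=q_i^k=0$. For $1\leq l\leq m$, inequality \eqref{eq:major} with $s\coloneqq y_i^{k_l}$ gives
\begin{align*}
\sum_{h\leq l}q_i^{k_h}&\leq ls+\sum_k(q_i^k-s)^+\\
&\leq ls+\sum_k(y_i^k-s)^+=\sum_{h\leq l}y_i^{k_h}.
\end{align*}
Hence the numbers
\[
\Phi_l\coloneqq\frac{\beta^2}{\tau}\sum_{h\leq l}\big(y_i^{k_h}-q_i^{k_h}\big),\quad l=0,\dots,m,
\]
are nonnegative. Define $z_i^{k_l}\coloneqq(1+c\tau/l)\,y_i^{k_l}$, which is strictly decreasing in $l$, and put $z_i^k\coloneqq0$ at the unlisted sites. Let $L^i$ be the symmetric balanced matrix whose only possibly nonzero off-diagonal entries are
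\[
L^i_{k_lk_{l+1}}=L^i_{k_{l+1}k_l}\coloneqq\frac{\Phi_l}{z_i^{k_l}-z_i^{k_{l+1}}},\quad1\leq l<m .
\]
In the state $z$, the net diffusive inflow to site $k_l$ is $\Phi_{l-1}-\Phi_l$ for $l<m$. For $l=m$ it is $\Phi_{m-1}\geq\Phi_{m-1}-\Phi_m$. Thus, at every site,
\begin{equation}\label{eq:Lz}
\sum_lL^i_{kl}z_i^l\geq-\frac{\beta^2}{\tau}(y_i^k-q_i^k).
\end{equation}

Carry out this construction for every $i$. Since $y\leq z\leq(1+c\tau)y$ and $M^k\geq0$, inequalities \eqref{eq:My} and \eqref{eq:Lz} give
\begin{align*}
(Bz+\lambda z)_i^k&=\sum_lL^i_{kl}z_i^l+(M^kz^k)_i-cz_i^k\\
&\geq\Big(\frac{\beta-\beta^2}{\tau}-c(1+c\tau)\Big)y_i^k\\
&=-2c^2\tau\,y_i^k\geq-2c^2\tau\,z_i^k .
\end{align*}
Because $B$ is Metzler, it follows that $e^{tB}z\geq e^{-(\lambda+2c^2\tau)t}z$ for $t\geq0$. As $z\geq0$ and $z\neq0$, this proves the bound on $\alpha(B)$.
\end{proof}

\subsection{Proof of the Main Results}

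\subsubsection{Proof of Proposition~\ref{prop:lyap}}
By continuity, \eqref{eq:cert} holds for all $q\geq0$, with the convention $0^0=1$. Let $L$ be balanced and $z\in[0,+\infty)^N$. Convexity of $s\mapsto s^p$ gives
\begin{align*}
p\sum_kz_k^{p-1}(Lz)_k&=\sum_{k\neq l}L_{kl}\,pz_k^{p-1}(z_l-z_k)\\
&\leq\sum_{k,l}L_{kl}(z_l^p-z_k^p)=0 .
\end{align*}
Transport therefore makes a nonpositive contribution to the derivative of $V(t)\coloneqq\|x(t)\|_{p,v}^p$. Applying \eqref{eq:cert} at each site yields $\dot V\leq-p\lambda V$ almost everywhere, and \eqref{eq:decay} follows. For a static network this implies $\alpha(B)\leq-\lambda$, since the nonnegative vectors span $\mathbb R^{nN}$.
\qed

\subsubsection{Proof of Theorem~\ref{thm:matrix}}
We begin with \emph{i)}. After rescaling time, $a=1$ and $b=R\geq1$. Put $Z\coloneqq nR\geq2$ and
\[
T_2\coloneqq2Z,\qquad T_{k+1}\coloneqq e^{ZT_k}.
\]
Since $2ZT_{k+1}\leq e^{2ZT_k}$, induction gives $2ZT_k\leq\exp_{k-2}(4Z^2)$. Thus \eqref{eq:eps} implies
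\begin{equation}\label{eq:small}
\eps\leq1,\qquad\eps ZT_k\leq1,\quad k=2,\dots,n .
\end{equation}

Fix $F\in\Kn(1,R)$ and $q>0$. By homogeneity and relabeling, we may assume $1=q_1\geq\dots\geq q_n$. Since $\sum_iq_i^{1+\eps}\leq n$, it suffices to prove
\begin{equation}\label{eq:goal}
Q\coloneqq\sum_iq_i^\eps(Fq)_i\leq-\eps/4 .
\end{equation}
Let $\delta_k\coloneqq q_k^\eps-q_{k+1}^\eps$ for $k<n$, and $\delta_n\coloneqq q_n^\eps$. These numbers are nonnegative and sum to $1$. Summation by parts gives
\[
Q=\sum_k\delta_k\sum_jq_j\sum_{i\leq k}F_{ij}.
\]
For $j\leq k$ we have $q_j\geq q_k$, and the innermost sums are nonpositive. By \eqref{eq:cut}, their total over $j\leq k$ is at most $-1$. For $j>k$, the innermost sum is at most $-F_{jj}\leq R$. Using $\sum_{k<j}\delta_k=1-q_j^\eps$, we obtain
\begin{equation}\label{eq:Q}
Q\leq-\sum_{k=1}^nq_k\delta_k+R\sum_{j=2}^nq_j(1-q_j^\eps).
\end{equation}

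The function $z(1-z^\eps)$ is nondecreasing on $[0,1/e]$. If $q_2\leq1/(2Z)$, the last term of \eqref{eq:Q} is therefore at most $Zq_2\delta_1\leq\delta_1/2$. Then
\[
Q\leq-\delta_1/2\leq-(1-e^{-\eps})/2\leq-\eps/4,
\]
as required.

Now let $q_2>1/(2Z)=1/T_2$, and suppose that \eqref{eq:goal} fails. On $(0,1]$ we have $z(1-z^\eps)\leq\eps z\log(1/z)\leq\eps/e$. Hence \eqref{eq:Q} and $Z\geq2$ give
\[
\sum_kq_k\delta_k<\eps\Big(\frac Ze+\frac14\Big)\leq\frac{\eps Z}2 .
\]
As the $q_k$ are nonincreasing, this implies
\begin{equation}\label{eq:partial}
\delta_1+\dots+\delta_k<\frac{\eps Z}{2q_k},\quad k=1,\dots,n .
\end{equation}
Assume that $q_k>1/T_k$ for some $2\leq k<n$. By \eqref{eq:partial}, \eqref{eq:small}, and the inequality $1-u/2\geq e^{-u}$ on $[0,1]$,
\[
q_{k+1}^\eps>1-\eps ZT_k/2\geq e^{-\eps ZT_k}.
\]
Thus $q_{k+1}>1/T_{k+1}$, and by induction $q_n>1/T_n$. Now \eqref{eq:partial} with $k=n$ gives $1<\eps ZT_n/2\leq1/2$. This contradiction proves \emph{i)}.

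For \emph{ii)}, we first show that 1) implies 2). Let $F\in\Cn$ and let $S$ be nonempty. Each sum $\sum_{i\in S}F_{ij}$ with $j\in S$ is nonpositive. If all of them vanish, then $F_{ij}=0$ for $j\in S$ and $i\notin S$, so $F$ is block triangular with a singular diagonal block. Under 1), the sum in \eqref{eq:cut} is thus negative for every $F\in\F$ and every $S$. Compactness now provides $a$ and $b$.

Part \emph{i)} shows that 2) implies 3). Proposition~\ref{prop:lyap} and H\"older's inequality show that 3) implies 4), which clearly implies 5). Finally, 5) applied to the one-site network $\dot x=Fx$ gives $e^{tF}\to0$, and hence 1).
\qed

\subsubsection{Proof of Proposition~\ref{prop:linear}}
By Proposition~\ref{prop:lyap}, 1) implies 2) with $\gamma=\max_iv_i/\min_iv_i$. Clearly 2) implies 3). We assume that 1) fails and disprove 3). The construction combines columns of different matrices, as in the criterion of \cite{knorn} for linear Lyapunov functions.

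Suppose that every nonempty $S$ contains an index $j$ with $\max_{F\in\F}\sum_{i\in S}F_{ij}<0$. Starting from $S=\{1,\dots,n\}$, give such an index the label $|S|$, remove it from $S$, and repeat. This yields \eqref{eq:down} for some $a>0$. By \cite[Theorem~1]{source}, a bounded subset of $\Cn$ satisfying \eqref{eq:down} admits $v>0$ and $\lambda>0$ with $v\T F\leq-\lambda v\T$ for all its members. That is statement 1), which we have excluded.

Hence there are a nonempty $S$ and matrices $F^{(j)}\in\F$, $j\in S$, with $\sum_{i\in S}F^{(j)}_{ij}=0$. In particular, $F^{(j)}_{ij}=0$ for $i\notin S$. The Metzler matrix $G\coloneqq(F^{(j)}_{ij})_{i,j\in S}$ has zero column sums, so $Gw=0$ for some probability vector $w$. If $w_i=0$, then $G_{ij}=0$ whenever $w_j>0$. We may therefore replace $S$ by the support of $w$ and assume $w>0$.

Fix $m\in\mathbb N$. For $1\leq l\leq m$ and $j\in S$, take a group $(l,j)$ of $m^l$ sites with matrix $F^{(j)}$. Define a state $z=z'+z''$ as follows. At each site of group $(l,j)$, the state $z'$ places mass $m^{-l}w_j$ in compartment $j$, and $z''$ places mass $2m^{-l-1}w_i$ in each compartment $i\in S\setminus\{j\}$. All other entries are zero. Then $|z'|_1=m$ and $|z''|_1\leq2n$.

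For $l<m$ and distinct $i,j\in S$, let compartment $i$ diffuse between every site of $(l,j)$ and every site of $(l+1,i)$, with a common conductance. In the state $z$, the concentration difference across these links is $m^{-l-1}w_i>0$. Choose the conductance so that the total flux is $G_{ij}w_j$.

Let $b$ bound all $-F_{jj}$ on $\F$. In $Bz$, consider first the diffusion terms together with the site matrices applied to $z'$. These are equal at all sites of a group. In compartment $i\neq j$ of group $(l,j)$ they cancel if $l<m$. In compartment $i$ of group $(l,i)$ they cancel if $l>1$, because $Gw=0$. What remains in the first and last layers has norm at most $2b$. The site matrices applied to $z''$ contribute at most $2b|z''|_1$. Therefore
\[
|Bz|_1\leq2b+4nb,\qquad|z|_1\geq m .
\]
If 3) held, then $B^{-1}=-\int_0^\infty e^{tB}\,dt$ would have induced $1$-norm at most $\gamma/\lambda$. This would give $m\leq(2b+4nb)\gamma/\lambda$ for every $m$, which is impossible.
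\qed

\subsubsection{Proof of Theorem~\ref{thm:converse}}
The claim for $\lambda<\lambda_*(\F)$ and the inequality $\lambda_*(\F)\leq\Lambda(\F)$ follow from Proposition~\ref{prop:lyap}. Both numbers are finite, because $\F$ is nonempty and bounded.

Let $\lambda'>\lambda_*(\F)$. We construct a static network with $\alpha(B)>-\lambda'$. Choose $\lambda\in(\lambda_*(\F),\lambda')$, and $c>0$ such that $F+(\lambda+c)I\geq0$ for all $F\in\F$. Then choose $\tau\in(0,1/c)$ with $\lambda+2c^2\tau<\lambda'$. The set
\[
\A\coloneqq\{I+\tau(F+\lambda I):\ F\in\F\}
\]
is jointly irreducible and consists of nonnegative matrices.

Suppose that alternative (b) of Lemma~\ref{lem:alt} holds, and take $p$ and $v$ for a given $\rho>1$. The norm $\|\cdot\|_{p,v}$ is convex and is differentiable at every $q>0$. Hence, for $F\in\F$,
\begin{align*}
\rho\|q\|_{p,v}&\geq\|q+\tau(F+\lambda I)q\|_{p,v}\\
&\geq\|q\|_{p,v}+\tau\,\frac{\sum_iv_iq_i^{p-1}(Fq+\lambda q)_i}{\|q\|_{p,v}^{p-1}} .
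\end{align*}
Thus $(p,v,\lambda-(\rho-1)/\tau)$ is a certificate. For $\rho$ close to $1$, this contradicts $\lambda>\lambda_*(\F)$.

Alternative (a) therefore holds. Lemma~\ref{lem:network} provides a static network of the required form with $\alpha(B)\geq-\lambda-2c^2\tau>-\lambda'$. As $\lambda'$ was arbitrary, $\Lambda(\F)\leq\lambda_*(\F)$.
\qed

\subsubsection{Proof of Theorem~\ref{thm:tower}}
The lower bound in \eqref{eq:tower} follows from Theorem~\ref{thm:matrix} and Proposition~\ref{prop:lyap}. Since $\Hn(a,b)\subset\Kn(a,b)$, it suffices to prove the other claims for $\F=\Hn(a,b)$. Rescale time so that $a=1$.

Let $(p,v,\lambda)$ be a certificate with $\lambda>0$, and put $\eps\coloneqq p-1$. The set $\F$ is invariant under relabeling, and \eqref{eq:cert} is linear in $v$. Averaging over all permutations of $v$ shows that $(p,\bm1,\lambda)$ is also a certificate. The first column of $H$ sums to zero, so $p\neq1$.

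Put $s_k\coloneqq\exp_{k-2}(R/4)$ for $k\geq2$. We test \eqref{eq:cert} with the matrix $H$ and the vector
\[
q_1\coloneqq1,\qquad q_2\coloneqq1/e,\qquad q_k\coloneqq s_k^{-2},\quad3\leq k\leq n .
\]
Adding the contributions of the individual flows gives
\begin{align*}
Q\coloneqq\sum_iq_i^\eps(Hq)_i={}&\Big(\frac{R-1}{e}-1\Big)(1-e^{-\eps})\\
&-\sum_{k=2}^{n-1}q_k(q_k^\eps-q_{k+1}^\eps)-q_n^{1+\eps}.
\end{align*}
For $2\leq k<n$ we have $q_{k+1}=e^{-2s_k}$ and $2s_k\geq1$. Concavity of $u\mapsto1-e^{-\eps u}$ yields
\[
q_k^\eps-q_{k+1}^\eps\leq1-e^{-2\eps s_k}\leq2s_k(1-e^{-\eps}).
\]
Moreover, $s_{k+1}\geq2s_k$, so
\[
\sum_{k=2}^{n-1}2q_ks_k\leq\frac R{2e}+\sum_{k\geq3}\frac2{s_k}\leq\frac R{2e}+4e^{-R/4}.
\]
For $R\geq10$,
\[
\frac{R-1}e-1-\frac R{2e}-4e^{-R/4}\geq\frac4e-1-4e^{-5/2}>\frac18 .
\]
It follows that $Q\geq(1-e^{-\eps})/8-s_n^{-2}$. On the other hand, \eqref{eq:cert} and $q_1=1$ give $Q\leq-\lambda$. Hence
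\begin{equation}\label{eq:final}
\lambda+\frac{1-e^{-\eps}}8\leq\frac1{s_n^2}.
\end{equation}

In particular, $\lambda_*(\F)\leq s_n^{-2}<1/s_n$. The joint graph of $\F$ is complete, so Theorem~\ref{thm:converse} gives the upper bound in \eqref{eq:tower}. Finally, if $\eps\geq1/s_n$, then $s_n\geq e^{5/2}>12$ gives
\[
1-e^{-\eps}\geq\frac{\eps}{1+\eps}\geq\frac1{s_n+1}>\frac8{s_n^2},
\]
which contradicts \eqref{eq:final}. This proves \eqref{eq:prange}.
\qed

\end{document}
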